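# DFedPT: A Cubic Speedup Law for Sharpness-Aware Decentralized Federated Learning at a Fixed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for DFedADMM-SAM (Li et al. 2023) assumes bounded gradients and bounded heterogeneity, and it is applied with a perturbation radius $\rho$ that vanishes with the number of rounds $T$. We remove both assumptions, keep $\rho$ fixed, and study stationarity of the exact worst-case loss that sharpness-aware training is meant to minimize. The rate is governed by $\theta=L\rho/G$, where $L$ is the smoothness constant and $G$ is a lower bound on the clients' gradient norms near stationary points of the average loss. For $\theta<1$, our algorithm DFedPT converges without an error floor. With $m$ clients, $K$ local steps, spectral gap $1-\psi$ and $\theta\le1/2$, its rate is
$$
\mathcal O\Big(\frac{1}{\sqrt{mKT}}+\min\Big\{\rho^2,\frac{\theta^{3/2}}{\sqrt{KT}}\Big\}\Big)+\tilde{\mathcal O}\Big(\frac{1}{T\sqrt{1-\psi}}\Big).
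$$
We prove that the first two terms are optimal among all randomized algorithms, even with unlimited communication. The optimal speedup at a fixed radius is therefore of order $\min\{m,\theta^{-3}\}$. For every $\theta>1$, removing the floor takes exponentially many gradients in the dimension, so the threshold $\theta=1$ is sharp.

## 1 Introduction

In decentralized federated learning (DFL), clients train a common model by alternating local computation with exchanges between neighbors. Several DFL methods use sharpness-aware minimization (SAM) (Foret et al. 2021) as the local optimizer. The aim is for each client's loss to be small throughout a ball of radius $\rho$ around the model. DFedADMM-SAM (Li et al. 2023) combines this idea with dual variables that limit disagreement between clients.

The theory of these methods does not reach the regime in which they are run. Li et al. train with $\rho=0.1$ but derive their rate with $\rho=\mathcal O(T^{-1/2})$, where the sharpness-aware loss collapses to the ordinary loss. Their Theorem 1, as printed, would also give convergence at a fixed radius, but we show that this part of it is false. Known fixed-radius bounds for nonconvex SAM contain a term of order $L^2\rho^2$ that does not decrease with training (Si and Yun 2023).

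We show that heterogeneous data make it possible to remove this floor. Near a stationary point of the average loss, the clients' gradients cancel one another, but they need not be small. If they exceed $L\rho$, each client has a unique worst-case perturbation, and this perturbation moves continuously with the model. Our algorithm, DFL with Perturbation Tracking (DFedPT), uses the local steps to follow it. Each client must estimate its perturbation from its own samples, and this limits the benefit of adding clients. We determine that limit up to constants.

Our contributions are as follows.

- We prove convergence of DFedPT under smoothness and bounded variance alone. For the original measure $\|\nabla f\|^2$ and a vanishing radius, the bound adds linear speedup in $m$. It also replaces $(1-\psi)^{-2}$ by $(1-\psi)^{-1/2}$, up to a logarithm.
- For $\theta<1$, we prove convergence to stationarity of the exact sharpness-aware loss at a fixed radius, using one gradient per local step.
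- We prove a matching lower bound. In the worst case, linear speedup persists as $T\to\infty$ if and only if $\rho=\mathcal O(G/(Lm^{1/3}))$.
- We show that for every $\theta>1$ the floor is unavoidable with subexponentially many gradients.

## 2 Related Work

We draw on three lines of work: DFL, primal–dual methods, and SAM.

**Decentralized Federated Learning (DFL).** Sun, Li and Wang (2022) analyze decentralized federated averaging. Without SAM, Lu and De Sa (2021) and Yuan et al. (2022) give lower bounds for zero-respecting methods on worst-case networks. They match these bounds up to logarithms by combining large batches with accelerated gossip, as we also do. Huang and Pu (2025) remove the logarithm when the number of local steps is large. We claim no improvement over these results at $\rho=0$.

**Primal–Dual Algorithms.** Our dual update is the exact diffusion or NIDS correction (Yuan et al. 2019; Li, Shi and Yan 2019), which Alghunaim (2024) combines with local steps. We use Chebyshev gossip as in Scaman et al. (2017). Tracking a strongly concave inner problem is standard in the analysis of descent–ascent (Lin, Jin and Jordan 2020). Federated minimax methods achieve linear speedup when the maximization variable is shared (Sharma et al. 2022). In our problem each client has its own maximization variable.

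**Sharpness-Aware Minimization (SAM).** Qu et al. (2022) use the client-wise worst-case loss in federated learning, and Shi et al. (2023) bring SAM to DFL. Both obtain their rates with a vanishing radius. Averaging past gradients to form the perturbation appears in VaSSO (Li and Giannakis 2023). Reusing one gradient for ascent and descent appears in adversarial training (Shafahi et al. 2019). Our analysis makes the inner problem concave with a quadratic penalty, following Sinha, Namkoong and Duchi (2018); see also Möllenhoff and Khan (2023). The hidden convexity of smooth problems on small balls around regular points goes back to Polyak (2001).

Apart from Li et al. (2023), the closest works are Si and Yun (2023) and Ostrovskii, Barazandeh and Razaviyayn (2021). The first proves that the SAM iteration has an error floor at a fixed radius; see also Adly and Le (2026). The second finds stationary points of nonconcave max-functions when the maximization domain shrinks with the target accuracy. Our radius is independent of the accuracy, and our lower bounds concern all algorithms.

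## 3 Methodology

### 3.1 Problem Setup

Client $i\in[m]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The average $f=\frac1m\sum_i f_i$ has finite infimum $f^*$. A round allows each client at most $K$ stochastic gradients and one exchange of a vector with its neighbors.

Fix $\rho>0$. Let $\mathbb B=\{\mathbf u:\|\mathbf u\|\le\rho\}$, and let $\Pi$ be the projection onto $\mathbb B$. The sharpness-aware loss is
$$
f^\rho(\mathbf x)=\frac1m\sum_{i=1}^m\max_{\mathbf u\in\mathbb B}f_i(\mathbf x+\mathbf u).
$$
By Danskin's theorem, its Clarke subdifferential is
$$
\partial f^\rho(\mathbf x)=\frac1m\sum_{i=1}^m\operatorname{conv}\Big\{\nabla f_i(\mathbf x+\mathbf u):\mathbf u\in\arg\max_{\mathbb B}f_i(\mathbf x+\cdot)\Big\}.
$$
We measure stationarity by $\mathcal S(\mathbf x)=\operatorname{dist}(0,\partial f^\rho(\mathbf x))$. For $L$-smooth losses, $\mathcal S(\mathbf x)$ and $\|\nabla f(\mathbf x)\|$ differ by at most $L\rho$. The two measures thus give the same rates in the vanishing-radius regime of Li et al.

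All clients start at $\mathbf x^0$. Let $\Delta>0$ and $\zeta$ satisfy
$$
\Delta\ge f^\rho(\mathbf x^0)-f^*,\qquad \zeta^2=\frac1m\sum_i\|\nabla f_i(\mathbf x^0)-\nabla f(\mathbf x^0)\|^2 .
$$

### 3.2 DFedPT Algorithm

**Preliminary on DFedADMM-SAM.** A local step of DFedADMM-SAM rescales a stochastic gradient to length $\rho$ and evaluates a second gradient at the perturbed point. It then takes a proximal descent step corrected by a dual variable. Since the perturbation comes from a single noisy gradient, its error does not shrink with the learning rate.

**Deriving DFedPT.** We change three parts of this scheme.

- *Perturbation.* Each client stores its perturbation and refines it by small projected ascent steps. The same gradients are averaged to update the model.
- *Dual variable.* The dual variable accumulates the disagreement revealed by gossip, which cancels the effect of heterogeneity.
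- *Communication.* A phase consists of $R$ rounds of local steps followed by $R$ rounds of gossip. The gossip rounds apply $\mathbf A=T_R(\mathbf W/\psi)/T_R(1/\psi)$, where $T_R$ is the Chebyshev polynomial and $\mathbf W,\psi$ are given in Definition 1. If $\psi=0$, take $\mathbf A=\mathbf W$.

The algorithm has a parameter $G>L\rho$, from which we set
$$
\theta=\frac{L\rho}{G},\quad \tau=\frac\rho G,\quad \kappa=\frac1{1-\theta},\quad \hat L=\kappa^2L,\quad n=RK,\quad \alpha=\frac\theta n,\quad \lambda=\frac1{20\hat L}.
$$

> **Algorithm 1: DFedPT**
>
> Initialize $\mathbf x_i^0=\mathbf x^0$ and $\hat{\mathbf g}_i^0=\mathbf u_{i,0}^0=0$. In phase $s=0,\dots,S-1$, each client $i$ does the following.
>
> 1. For $k=0,\dots,n-1$, draw a stochastic gradient $\mathbf g_{i,k}^s$ of $f_i$ at $\mathbf x_i^s+\mathbf u_{i,k}^s$ and set $\mathbf u_{i,k+1}^s=\Pi\big((1-\alpha)\mathbf u_{i,k}^s+\alpha\tau\mathbf g_{i,k}^s\big)$.
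> 2. Set $\mathbf u_{i,0}^{s+1}=\mathbf u_{i,n}^s$ and $\mathbf g_i^s=\frac1n\sum_k\mathbf g_{i,k}^s$.
> 3. Set $\mathbf z_i^s=\mathbf x_i^s-\lambda(\mathbf g_i^s-\hat{\mathbf g}_i^s)$.
> 4. Compute $\mathbf x_i^{s+1}=\sum_l\mathbf A_{il}\mathbf z_l^s$ by $R$ gossip rounds.
> 5. Set $\hat{\mathbf g}_i^{s+1}=\hat{\mathbf g}_i^s-(\mathbf z_i^s-\mathbf x_i^{s+1})/\lambda$.
>
> Output $\hat{\mathbf x}=\mathbf x_i^s$ for uniformly random $i\in[m]$ and $s\in\{0,\dots,S-1\}$. If $S=0$, output $\mathbf x^0$.

The algorithm uses $2RS$ rounds.

## 4 Convergence Analysis

This section states the assumptions and results. All proofs are in the Appendix.

**Definition 1 (Gossip matrix).** The matrix $\mathbf W$ is symmetric, doubly stochastic and supported on the communication graph. With $\mathbf P=\mathbf 1\mathbf 1^\top/m$, it satisfies $\psi:=\|\mathbf W-\mathbf P\|_{\rm op}<1$.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

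**Assumption 2 (Bounded variance).** A query of client $i$ at $\mathbf x$ returns a vector with mean $\nabla f_i(\mathbf x)$ and variance at most $\sigma^2$. Samples are independent across queries and clients.

**Definition 2 (Margin).** The margin of client $i$ is
$$
G_i=\inf\{\|\nabla f_i(\mathbf x)\|:\ \|\nabla f(\mathbf x)\|\le3L\rho\}.
$$
We write $\nu\in[0,1]$ for the fraction of clients with $G_i<G$.

The margin measures how much a client disagrees with the average near its stationary points. For example, $f_i=\frac L2\|\mathbf x-\mathbf c_i\|^2$ gives $G_i=L(\|\mathbf c_i-\bar{\mathbf c}\|-3\rho)_+$. More generally, suppose that $\{\|\nabla f\|\le c\}$ is compact for some $c>0$ and that no client is stationary at a stationary point of $f$. Then there is a $G>0$ for which $\nu=0$ at every sufficiently small fixed radius.

The main difficulty is that errors in the perturbations bias the gradients, and these biases do not average out across clients. Estimating the perturbation afresh in each phase gives a squared-bias bound of order $\theta^2\sigma^2/n$. We gain another factor of $\theta$ because the worst-case perturbation moves only about $\theta$ times as fast as the model. It can therefore be averaged over $1/\theta$ phases.

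**Theorem 1.** *Let Assumptions 1 and 2 hold, let $G>L\rho$ and $S\ge1$, and suppose $\delta:=\|\mathbf A-\mathbf P\|_{\rm op}\le1/6$. Define*
$$
Q^2=\frac{\hat L\Delta+\delta^2\zeta^2}{S}+\Big(\frac1m+\delta^2\Big)\frac{\sigma^2}{RK}+\min\Big\{L^2\rho^2,\frac{\kappa\theta^3\sigma^2}{RK}\Big\}.
$$
*Then DFedPT satisfies*
$$
\mathbb E\,\mathcal S(\hat{\mathbf x})^2\le3700\,Q^2+8\nu^2L^2\rho^2,\qquad
\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le408\,Q^2+2L^2\rho^2 .
$$

To express the rate in terms of $T$, put
$$
\mathcal E=\sqrt{\frac{L\Delta\sigma^2}{mKT}}+\min\Big\{L^2\rho^2,\sqrt{\frac{\theta^3L\Delta\sigma^2}{KT}}\Big\},\qquad
\ell=\log_2\Big(12\sqrt{m+\tfrac{\zeta^2}{L\Delta}}\Big).
$$

**Corollary 1.** *For every $T\ge1$ there are $R,S$ with $2RS\le T$ such that*
$$
\mathbb E\,\mathcal S(\hat{\mathbf x})^2\le C\kappa^2\Big(\mathcal E+\frac{\ell L\Delta}{T\sqrt{1-\psi}}\Big)+8\nu^2L^2\rho^2,
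$$
*where $C$ is an absolute constant. The same bound holds for $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2$ with $2L^2\rho^2$ as the last term.*

**Remark 1.** The choice $G=2L\rho$ is always allowed and requires no knowledge of the margins. It gives linear speedup for $\|\nabla f\|^2$ on every instance when $\rho=\mathcal O((mKT)^{-1/4})$. If $\nu=0$, the bound on $\mathcal S^2$ tends to zero at a fixed radius. The table compares the rates, omitting logarithms and problem constants.

| Method | Radius | Measure | Rate |
|---|---|---|---|
| DFedADMM-SAM, bounded gradients and heterogeneity | $\mathcal O(T^{-1/2})$ | $\Vert\nabla f\Vert^2$ | $\frac1{\sqrt T}+\frac1{T(1-\psi)^2}$ |
| Lu and De Sa; Yuan et al. (2022), batch size $K$ | $0$ | $\Vert\nabla f\Vert^2$ | $\frac1{\sqrt{mKT}}+\frac1{T\sqrt{1-\psi}}$ |
| Si and Yun, one machine | fixed | $\Vert\nabla f\Vert^2$ | $\frac1{\sqrt T}+\rho^2$ |
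| DFedPT, every instance | any | either | $\frac1{\sqrt{mKT}}+\frac1{T\sqrt{1-\psi}}+\rho^2$ |
| DFedPT, $\nu=0$ and $\theta\le\frac12$ | fixed | $\mathcal S^2$ | $\sqrt{\frac{1/m+\theta^3}{KT}}+\frac1{T\sqrt{1-\psi}}$ |

The next theorem shows that $\mathcal E$ cannot be improved. It allows any randomized algorithm that runs for $KT$ steps, with one query per client per step and unlimited communication between steps.

**Theorem 2.** *Let $m\ge3$, $\theta=L\rho/G\le1/2$ and $\Delta\ge3\rho G$. For every such algorithm there is an instance, in sufficiently high dimension, that satisfies Assumptions 1 and 2, has $f^\rho(\mathbf x^0)-f^*\le\Delta$ and $\nu=0$, and gives*
$$
\mathbb E\,\mathcal S(\hat{\mathbf x})^2\ge c\min\{L\Delta,\mathcal E\}.
$$
*Here $c>0$ is an absolute constant.*

**Remark 2.** For $\sigma>0$ and large $T$, Corollary 1 and Theorem 2 identify the optimal rate as
$$
\Theta\left(\sqrt{\frac{L\Delta\sigma^2}{KT\,\min\{m,(G/L\rho)^3\}}}\right).
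$$
Clients beyond $(G/L\rho)^3$ do not improve its order. The condition $\Delta\ge3\rho G$ is mild, since initial gradients of norm at least $G$ already force $\Delta\ge\frac34\rho G$.

The requirement $G>L\rho$ is also sharp.

**Theorem 3.** *Let $m\ge2$, $D\ge2$ and $\theta=L\rho/G>1$. For every randomized algorithm making at most $J$ exact gradient queries in total, there is an $L$-smooth instance in dimension $D+2$ with $\nu=0$ and $f^\rho(\mathbf x^0)-f^*\le2L\rho^2$ on which*
$$
\Pr\big[\mathcal S(\hat{\mathbf x})\ge c_\theta L\rho\big]\ge1-(J+2)e^{-D/8}.
$$
*Here $c_\theta>0$ depends only on $\theta$.*

Finally, the original algorithm can have a floor in both measures even below the threshold.

**Proposition 1.** *There is an instance with $L=\rho=1$ and margins at least $3$ that satisfies Assumptions 1–4 of Li et al. (2023) and has the following property. For DFedADMM-SAM with $K=1$ and $\eta_l=\lambda=T^{-1/2}$, the time averages of $\mathbb E\|\nabla f(\mathbf w^t)\|^2$ and $\mathbb E\,\mathcal S(\mathbf w^t)^2$ both tend to $1/16$. Here $\eta_l,\lambda$ and $\mathbf w^t$ are as in that paper.*

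For large $T$ these parameters meet the conditions of their Theorem 1, whose right-hand side tends to zero. In their proof, the $\rho^2$ term keeps a factor $\lambda$ after the inequality is divided by $\lambda$. Correcting this step leaves a floor of order $\rho^2$.

## 5 Conclusions and Future Work

We have extended the convergence guarantee for sharpness-aware DFL to a fixed radius and the exact worst-case loss, without bounded gradients or bounded heterogeneity. Two radii describe the problem. Up to order $G/(Lm^{1/3})$, full linear speedup is possible. Up to $G/L$, convergence is possible without a floor.

The guarantees concern a modified algorithm, which we have not tested experimentally. We have not proved that the lower-order network term is optimal for $\rho>0$. The case $\theta=1$ and the best dependence on $1-\theta$ also remain open.

## Appendix: Proofs for Analysis

### A.1 Preliminary lemmas

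**Lemma 1 (Gossip).** *We have $\mathbf A\mathbf P=\mathbf P\mathbf A=\mathbf P$ and $\delta\le2^{1-R\sqrt{1-\psi}}$.*

*Proof.* The case $\psi=0$ is immediate. Otherwise, the polynomial defining $\mathbf A$ equals $1$ at $1$ and has absolute value at most $1/T_R(1/\psi)$ on $[-\psi,\psi]$. Now use $T_R(1/\psi)\ge\frac12(1+\sqrt{1-\psi})^R$ and $1+t\ge2^t$ on $[0,1]$. ∎

The analysis uses the auxiliary functions
$$
h_i(\mathbf x)=\max_{\mathbf u\in\mathbb B}\Big\{f_i(\mathbf x+\mathbf u)-\frac{\|\mathbf u\|^2}{2\tau}\Big\},\qquad h=\frac1m\sum_ih_i .
$$
Since $\tau L=\theta<1$, the inner problem is $1/(\kappa\tau)$-strongly concave. Denote its maximizer by $\mathbf u_i(\mathbf x)$.

**Lemma 2 (Auxiliary loss).**

(a) *For every $\beta>0$, the point $\mathbf u_i(\mathbf x)$ is fixed by the map $\mathbf u\mapsto\Pi((1-\beta)\mathbf u+\beta\tau\nabla f_i(\mathbf x+\mathbf u))$. The map $\mathbf u_i$ is $\kappa\theta$-Lipschitz, and $\nabla h_i(\mathbf x)=\nabla f_i(\mathbf x+\mathbf u_i(\mathbf x))$ is $\kappa L$-Lipschitz.*

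(b) *We have $h(\mathbf x^0)-\inf h\le\Delta$ and $\frac1m\sum_i\|\mathbf u_i(\mathbf x^0)\|^2\le2\kappa\tau\Delta$.*

(c) *If $\|\nabla h_i(\mathbf x)\|\ge G$, then $\mathbf u_i(\mathbf x)=\rho\nabla h_i(\mathbf x)/\|\nabla h_i(\mathbf x)\|$, and this is the unique maximizer of $f_i(\mathbf x+\cdot)$ on $\mathbb B$.*

(d) *At every point, $\|\nabla f-\nabla h\|\le L\rho$ and $\mathcal S\le3\|\nabla h\|+2\nu L\rho$.*

*Proof.* (a) The fixed-point equation is the optimality condition of the inner problem. Write $\mathbf u=\mathbf u_i(\mathbf x)$ and $\mathbf u'=\mathbf u_i(\mathbf x')$. Taking $\beta=1$ gives $\|\mathbf u-\mathbf u'\|\le\theta(\|\mathbf x-\mathbf x'\|+\|\mathbf u-\mathbf u'\|)$, which is the Lipschitz bound. Danskin's theorem gives the gradient, whose Lipschitz constant is at most $L(1+\kappa\theta)=\kappa L$.

(b) Comparing the maximizer with $\mathbf u=0$ gives $h_i\ge f_i+\|\mathbf u_i\|^2/(2\kappa\tau)$. Both claims follow from this and $f^*\le f\le h\le f^\rho$.

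(c) By (a), $\mathbf u_i=\Pi(\tau\nabla h_i)$. Since $\tau G=\rho$, the formula follows and $\|\mathbf u_i\|=\rho$. For any other $\mathbf u\in\mathbb B$,
$$
f_i(\mathbf x+\mathbf u)<f_i(\mathbf x+\mathbf u_i)-\frac{\rho^2-\|\mathbf u\|^2}{2\tau}\le f_i(\mathbf x+\mathbf u_i).
$$

(d) The first bound follows from (a). Any two gradients of $f_i$ on $\mathbf x+\mathbb B$ differ by at most $2L\rho$. If $\|\nabla f(\mathbf x)\|>2L\rho$, then $\|\nabla h(\mathbf x)\|\ge L\rho$, so $\mathcal S\le\|\nabla h\|+2L\rho\le3\|\nabla h\|$. Otherwise $\|\nabla f\|\le3L\rho$ throughout $\mathbf x+\mathbb B$. Then (c) applies to every client with $G_i\ge G$, and $\mathcal S\le\|\nabla h\|+2\nu L\rho$. ∎

A bar denotes the average over clients, and bold capitals stack the clients' vectors. For a sequence of stacked vectors, define the norm
$$
\|\mathbf Y^s\|_S^2=\frac1{mS}\sum_{s=0}^{S-1}\sum_{i=1}^m\mathbb E\|\mathbf y_i^s\|^2 .
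$$
A single vector is identified with $m$ copies of itself. All second moments below are finite, by induction on the steps.

Decompose $\mathbf g_i^s=\nabla h_i(\mathbf x_i^s)+\mathbf b_i^s+\boldsymbol\epsilon_i^s$, where
$$
\mathbf b_i^s=\frac1n\sum_{k=0}^{n-1}\big[\nabla f_i(\mathbf x_i^s+\mathbf u_{i,k}^s)-\nabla h_i(\mathbf x_i^s)\big].
$$
Each $\boldsymbol\epsilon_i^s$ is an average of $n$ martingale differences. Given the start of the phase, these averages are independent across clients. Hence
$$
\|\boldsymbol\epsilon^s\|_S\le\frac{\sigma}{\sqrt n},\qquad\|\bar{\boldsymbol\epsilon}^s\|_S\le\frac{\sigma}{\sqrt{mn}}\le Q. \tag{1}
$$
Put $\mathbf Y^s=(\mathbf I-\mathbf P)\mathbf X^s$ and
$$
\mathsf B=\|\mathbf b^s\|_S,\quad \mathsf C=\|\mathbf Y^{s+1}\|_S,\quad \mathsf D=\|\mathbf X^{s+1}-\mathbf X^s\|_S,\quad \mathsf V=\|\bar{\mathbf g}^s\|_S .
$$
With the convention $\mathbf X^{-1}=\mathbf X^0$, we have $\mathbf Y^{-1}=\mathbf Y^0=0$. Thus $\|\mathbf Y^s\|_S$ and $\|\mathbf Y^{s-1}\|_S$ are at most $\mathsf C$.

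**Lemma 3 (Bounded tracking error).** $\mathsf B\le2Q+2\hat L\mathsf D$.

*Proof.* Let
$$
d_{s,k}^2=\frac1m\sum_i\mathbb E\|\mathbf u_{i,k}^s-\mathbf u_i(\mathbf x_i^s)\|^2,\qquad
\vartheta=\theta(1-\theta)\le\tfrac14,\qquad
v^2=n\alpha^2\tau^2\sigma^2=\frac{\theta^4\sigma^2}{L^2n}.
$$
Before projection, the mean update of the perturbation has Lipschitz constant at most $1-\alpha+\alpha\theta=1-\vartheta/n$. Lemma 2(a), nonexpansiveness of $\Pi$ and Assumption 2 give
$$
d_{s,k+1}^2\le(1-\vartheta/n)^2d_{s,k}^2+v^2/n .
$$
Consequently $d_{s,k}^2\le d_{s,0}^2+v^2$ for $k\le n$, and $d_{s,n}^2\le e^{-2\vartheta}d_{s,0}^2+v^2$.

Let $\mathsf D_s^2=\frac1m\sum_i\mathbb E\|\mathbf x_i^{s+1}-\mathbf x_i^s\|^2$. Lemma 2(a) gives $d_{s+1,0}\le d_{s,n}+\kappa\theta\mathsf D_s$. Young's inequality with weights $1+\vartheta$ and $1+1/\vartheta$ yields
$$
d_{s+1,0}^2\le e^{-\vartheta}d_{s,0}^2+\frac54v^2+\frac{5\kappa^2\theta^2}{4\vartheta}\mathsf D_s^2 .
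$$
Sum over $s$, and use $1-e^{-\vartheta}\ge\vartheta/2$, $\vartheta=\theta/\kappa$ and $d_{0,0}^2\le2\kappa\tau\Delta$. This gives
$$
\frac1S\sum_{s<S}d_{s,0}^2\le\frac{4\kappa^2\Delta}{LS}+\frac{5\kappa}{2\theta}v^2+\frac52\kappa^4\mathsf D^2 .
$$
By smoothness and Jensen's inequality,
$$
\mathsf B^2\le L^2\Big(\frac1S\sum_{s<S}d_{s,0}^2+v^2\Big)\le\frac{4\hat L\Delta}{S}+\frac{4\kappa\theta^3\sigma^2}{n}+4\hat L^2\mathsf D^2 .
$$
We also have $\mathsf B\le2L\rho$. Using the bound that corresponds to the minimum in $Q^2$ proves the claim. ∎

**Lemma 4 (Bounded consensus error).** *We have $\bar{\mathbf x}^{s+1}=\bar{\mathbf x}^s-\lambda\bar{\mathbf g}^s$ and $\mathsf C\le\lambda(8Q+2\hat L\mathsf D)$.*

*Proof.* Gossip preserves averages, so the dual variables always sum to zero. This gives the first claim.

Steps 3 and 5 give $\lambda\hat{\mathbf G}^{s+1}=\lambda\mathbf G^s+\mathbf X^{s+1}-\mathbf X^s$. With $\mathbf G^{-1}=0$, it follows for every $s\ge0$ that
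$$
\mathbf Y^{s+1}=(\mathbf A-\mathbf P)\big[2\mathbf Y^s-\mathbf Y^{s-1}-\lambda(\mathbf I-\mathbf P)(\mathbf G^s-\mathbf G^{s-1})\big].
$$
By Lemma 2(b), the root mean square of $\nabla h_i(\mathbf x^0)-\nabla h(\mathbf x^0)$ over clients is at most $\zeta+\sqrt{2\hat L\Delta}$. For $s\ge1$, the change in $\nabla h_i$ is at most $\hat L\|\mathbf x_i^s-\mathbf x_i^{s-1}\|$. The triangle inequality and (1) give
$$
\mathsf C\le3\delta\mathsf C+\delta\lambda\Big(\frac{\zeta+\sqrt{2\hat L\Delta}}{\sqrt S}+\hat L\mathsf D+2\mathsf B+\frac{2\sigma}{\sqrt n}\Big).
$$
Since $\delta\le1/6$, we obtain $\mathsf C\le\lambda\big(6.5\,Q+\frac13\hat L\mathsf D+\frac23\mathsf B\big)$. Now apply Lemma 3. ∎

### A.2 Proof of the convergence results for DFedPT

**Proof of Theorem 1.** We have $\mathsf D\le\lambda\mathsf V+2\mathsf C$ and $\lambda\hat L=1/20$. Lemmas 3 and 4 therefore imply
$$
\hat L\mathsf D\le Q+\frac{\mathsf V}{16},\qquad
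\hat L\mathsf C\le\frac Q2+\frac{\mathsf V}{160},\qquad
\mathsf B\le4Q+\frac{\mathsf V}8 . \tag{2}
$$
Together with (1), this gives
$$
\|\bar{\mathbf g}^s-\nabla h(\bar{\mathbf x}^s)\|_S\le\hat L\mathsf C+\mathsf B+Q\le5.5\,Q+\mathsf V/7 .
$$
Since $h$ is $\hat L$-smooth,
$$
h(\bar{\mathbf x}^{s+1})\le h(\bar{\mathbf x}^s)-\frac\lambda2\Big(\|\nabla h(\bar{\mathbf x}^s)\|^2+\frac{19}{20}\|\bar{\mathbf g}^s\|^2-\|\bar{\mathbf g}^s-\nabla h(\bar{\mathbf x}^s)\|^2\Big).
$$
Taking expectations, summing, and using Lemma 2(b), we get
$$
\|\nabla h(\bar{\mathbf x}^s)\|_S^2+\frac{19}{20}\mathsf V^2\le40Q^2+61Q^2+\frac{\mathsf V^2}{24}.
$$
Adding the square of the middle bound in (2) gives $\|\nabla h(\bar{\mathbf x}^s)\|_S^2+\hat L^2\mathsf C^2\le102\,Q^2$. Smoothness then yields $\mathbb E\|\nabla h(\hat{\mathbf x})\|^2\le204\,Q^2$. Both claims follow from Lemma 2(d). ∎

**Proof of Corollary 1.** Set $\beta=1/m$ if the minimum in $\mathcal E$ equals $L^2\rho^2$, and set $\beta=1/m+\theta^3$ otherwise. Choose
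$$
R=\left\lceil\max\Big\{\frac{\ell}{\sqrt{1-\psi}},\sqrt{\frac{\beta\sigma^2T}{KL\Delta}}\Big\}\right\rceil,\qquad S=\Big\lfloor\frac T{2R}\Big\rfloor .
$$
Lemma 1 gives $\delta\le1/6$, $\delta^2\le1/m$ and $\delta^2\zeta^2\le L\Delta$. Moreover,
$$
\frac{\beta\sigma^2}{RK}\le\frac{L\Delta R}T\le\frac{2\ell L\Delta}{T\sqrt{1-\psi}}+\mathcal E .
$$
If $S\ge1$, then $S\ge T/(4R)$, so $Q^2\le10\kappa^2L\Delta R/T+\mathcal E$. Theorem 1 gives the result. If $S=0$, then $\|\nabla h(\mathbf x^0)\|^2\le2\kappa L\Delta\le4\kappa L\Delta R/T$, and Lemma 2(d) gives the result. ∎

### A.3 Proof of Theorem 2

Let $\mathbf e_1,\dots,\mathbf e_m\in\mathbb R^2$ be unit vectors that sum to zero. All our hard instances start at $0$, have variable $\mathbf x=(\mathbf y,\boldsymbol\omega)$, and take the form
$$
f_i(\mathbf x)=\tilde f_i(\mathbf y)+G\langle\mathbf e_i,\boldsymbol\omega\rangle . \tag{3}
$$
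Thus $\|\nabla f_i\|\ge G$ everywhere and $\nu=0$. When $\theta<1$, Lemma 2(c) shows that client $i$ has a unique worst-case point $\mathbf x^{(i)}$, and
$$
\mathbf x^{(i)}=\mathbf x+\tau_i\nabla f_i(\mathbf x^{(i)}),\qquad
\tau_i=\frac{\rho}{\|\nabla f_i(\mathbf x^{(i)})\|}\le\frac\rho G,\qquad
\mathcal S(\mathbf x)=\Big\|\frac1m\sum_i\nabla f_i(\mathbf x^{(i)})\Big\|. \tag{4}
$$
We treat the two terms of $\mathcal E$ separately.

#### The first term

Arjevani et al. (2023) prove the following for $L$-smooth functions $g$ with initial gap at most $\Delta'$ and an oracle of variance $\sigma^2$. There are absolute constants $c_1,c_2>0$ such that, for $\varepsilon\le c_1\sqrt{L\Delta'}$, every randomized algorithm needs at least $c_2L\Delta'\sigma^2/\varepsilon^4$ queries in the worst case to achieve $\mathbb E\|\nabla g\|\le\varepsilon$.

Take $\tilde f_i=g$ for all $i$, with $\Delta'=\Delta/4$. Then
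$$
f^\rho(0)-f^*\le\Delta'+\rho\big(G+\sqrt{2L\Delta'}\big)+\tfrac12L\rho^2\le2\Delta'+\tfrac32\rho G\le\Delta .
$$
By symmetry, all the points $\mathbf x^{(i)}$ have the same $\mathbf y$-component. Hence (4) gives $\|\nabla g(\mathbf y)\|\le(1+\theta)\mathcal S(\mathbf x)$. There are $mKT$ queries in total, so some instance has
$$
\mathbb E\,\mathcal S(\hat{\mathbf x})^2\ge c\min\Big\{L\Delta,\sqrt{\frac{L\Delta\sigma^2}{mKT}}\Big\}. \tag{5}
$$

#### Construction for the second term

We use a chain of hidden directions, as in Carmon et al. (2020), and Bernoulli masking of gradients, as in Arjevani et al. (2023). In our chain, each link has a lock for each pair of clients. The worst-case perturbations open these locks automatically, whereas an algorithm must learn a private key to open one. Different pairs have independent keys, so they cannot pool their samples.

Let $M=1/\theta\ge2$. We first assume $L=12$ and $\rho\ge1$, so that $G=12M\rho$. Let $a\in(0,1)$ be a sufficiently small absolute constant, and set
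$$
w=\frac a{200},\qquad b=aw^2,\qquad N=\Big\lfloor\frac\Delta{18M}\Big\rfloor\ge\frac{\Delta}{36M}.
$$
The last inequality uses $\Delta\ge3\rho G\ge36M$. Below, $C$ denotes absolute constants that do not depend on $a$.

**Variables.** Form $\lfloor m/2\rfloor$ disjoint pairs of clients, and give the two members of each pair the signs $s_i=\pm1$. The vector $\mathbf y$ consists of public blocks $\mathbf y_j$ and private blocks $\mathbf y_{q,j}$, for $j\in[N]$ and each pair $q$.

Each block is $\mathbb R^D$ with inner product $\frac1D\sum_kt_kt_k'$, which is a rescaled Euclidean space. Gradients refer to this inner product. Draw independent uniform sign vectors $\mathbf v_j,\mathbf v_{q,j}\in\{\pm1\}^D$.

**Scalar functions.** Write $[t]_0^1=\min\{1,\max\{0,t\}\}$. For $r\in\{1,M\}$, define functions that vanish at $0$ by
$$
\phi_r'(t)=\Big[\frac{9-|t|/r}2\Big]_0^1,\qquad
H_r'(t)=\operatorname{sign}(t)\big[|t|-5r\big]_0^1,\qquad
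\Lambda'(t)=\big[|t|-1\big]_0^1 .
$$
Then $\phi_r$ is odd and nondecreasing, equals $t$ on $[-7r,7r]$, and satisfies $|\phi_r|\le8r$. Also $\phi_1'\le\phi_M'$.

Fix an even $C^2$ function $\Gamma:\mathbb R\to[0,1]$ with $|\Gamma'|\le2$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$.

For $v=\pm1$ and $c\ge0$, considering the cases $|t|\le7M$ and $vt<-7M$ shows that
$$
vt\le5M\quad\Longrightarrow\quad vH_M'(t)-c\,\phi_M'(t)\le-\min\{c,1\}. \tag{6}
$$

**Scores.** For a block $\mathbf t$, let $H_r(\mathbf t)=\frac1D\sum_kH_r(t_k)$ and $\chi_r(\mathbf v,\mathbf t)=\frac1D\sum_kv_k\phi_r(t_k)$. Define
$$
p_j=\chi_M(\mathbf v_j,\mathbf y_j),\qquad
P_{q,j}=\chi_M(\mathbf v_{q,j},\mathbf y_{q,j}),\qquad
p_{q,j}=\chi_1(\mathbf v_{q,j},\mathbf y_{q,j}).
$$
With $\mathbf p=(p_1,\dots,p_N)$, let
$$
\mathcal C_j=\{\mathbf p:\ p_{j-1}\ge4M,\ \ p_l\le2M\text{ for all }l\ge j\},\qquad
\pi_j=\Big(1-\frac{2\operatorname{dist}^2(\mathbf p,\mathcal C_j)}{M^2}\Big)_+^2 .
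$$
For $j=1$, the condition on $p_0$ is omitted.

**Losses.** In (3), take $\tilde f_i=\varphi_i+r_i$, where
$$
\varphi_i=\sum_j\big[H_M(\mathbf y_j)-\Lambda(p_j)\big]+\sum_{q\not\ni i}\sum_jH_1(\mathbf y_{q,j}),
$$
$$
r_i=\sum_j\pi_j\Big[s_i\,aM\,P_{q,j}-b\,\Gamma(p_{q,j}/w)\arctan p_j\Big]\qquad(i\in q).
$$
An unpaired client has $r_i=0$. We call the two terms in the last bracket the key term and the lock term.

**Oracle.** Let $\beta=\min\{1,M^2/\sigma^2\}$. Each query draws a mask $\xi\in\{0,1\}^D$ with independent Bernoulli$(\beta)$ entries. It returns the gradient of the loss in which every $P_{q,j}$ is replaced by $\hat P_{q,j}=\chi_M(\xi\odot\mathbf v_{q,j}/\beta,\ \mathbf y_{q,j})$.

**Lemma 5 (Admissibility).** *Each $\tilde f_i$ is $3$-smooth, the oracle satisfies Assumption 2, and $f^\rho(0)-f^*\le\Delta$. At every point,*
$$
\|\nabla r_i\|\le CaM,\qquad\|\nabla\bar r\|\le Ca,\qquad\|\nabla\varphi_i\|\le3\|\nabla\bar\varphi\| .
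$$

*Proof.* A score $\chi_r$ is bounded by $8r$, is $1$-Lipschitz, and is $1/(2r)$-smooth. The $p_j$ depend on different blocks, so the Jacobian of $\mathbf p$ has norm at most $1$ and is $1/(2M)$-Lipschitz. The map $\mathbf p\mapsto\mathbf p-\operatorname{proj}_{\mathcal C_j}\mathbf p$ is nonexpansive. The chain rule then gives the following bounds.

| Function | Absolute value | Gradient norm | Smoothness |
|---|---|---|---|
| $\pi_j$ | $1$ | $C/M$ | $C/M^2$ |
| key term | $8aM^2$ | $aM$ | $a$ |
| lock term | $2b$ | $Cb/w$ | $Cb/w^2=Ca$ |

The sets $\mathcal C_j$ are at mutual distance at least $2M$, so the $\pi_j$ have disjoint supports. By the product rule, $r_i$ is $Ca$-smooth and $\|\nabla r_i\|\le CaM$. The key terms cancel within each pair, so $\|\nabla\bar r\|\le Ca$.

The function $\varphi_i$ is separable over blocks and $9/4$-smooth. Hence $\tilde f_i$ is $3$-smooth for small $a$. Each private term occurs in $m-2\ge m/3$ of the $\varphi_i$, which gives the bound on $\|\nabla\varphi_i\|$.

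The oracle is unbiased, and it is exact if $\beta=1$. Otherwise,
$$
\mathbb E\|\nabla(\hat P_{q,j}-P_{q,j})\|^2\le1/\beta,\qquad \mathbb E(\hat P_{q,j}-P_{q,j})^2\le64M^2/\beta .
$$
At most one $\pi_j$ is active, so the variance is at most $Ca^2M^2/\beta\le\sigma^2$.

Finally, $f\ge-9MN$, $f_i(0)=0$ and $\|\nabla f_i(0)\|\le G+M$. Therefore
$$
f^\rho(0)-f^*\le\rho(G+M)+\tfrac32\rho^2+9MN\le\tfrac32\rho G+\tfrac12\Delta\le\Delta. \qquad∎
$$

**Lemma 6 (Large gradient before the last link).** *If $|p_N|<1$ at $\mathbf x$, then $\mathcal S(\mathbf x)\ge b/48$.*

*Proof.* We may assume $\mathcal S(\mathbf x)\le a$. A superscript $(i)$ denotes evaluation at $\mathbf x^{(i)}$.

*Step 1: the perturbations of $\mathbf y$ are small.* Let $U=\max_i\|\mathbf y^{(i)}-\mathbf y\|$. Lemma 5 and (4) give
$$
\|\nabla\bar\varphi(\mathbf y)\|\le Ca+3U,\qquad\|\nabla\tilde f_i(\mathbf y^{(i)})\|\le CaM+12U .
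$$
Since $\tau_i\le1/(12M)$ and $M\ge2$, we get $U\le Ca+U/2$, and so $U\le Ca$. For small $a$, it follows that $\|\nabla\tilde f_i(\mathbf y^{(i)})\|\le G$ and
$$
U\le\frac12,\qquad\|\nabla\bar\varphi(\mathbf y)\|\le\frac1{10},\qquad\frac1{24M}\le\tau_i\le\frac1{12M}. \tag{7}
$$

*Step 2: the same link is active for every client.* Suppose $|p_l|\ge2$, so that $\Lambda'(p_l)=1$. Write $t_k,v_k$ for the entries of $\mathbf y_l,\mathbf v_l$. By (6) and (7), at most a fraction $1/100$ of the entries satisfy $v_kt_k\le5M$. Hence $p_l\ge0.99\cdot5M-0.01\cdot8M>4.8M$.

Thus each $l$ has either $|p_l|<2$ or $p_l>4.8M$. Let $j-1$ be the last index of the second kind, and let $j=1$ if there is none. Then $j\le N$ and $|p_j|<2$. Since $|p_l^{(i)}-p_l|\le1/2$, every $\mathbf p^{(i)}$ lies in the interior of $\mathcal C_j$. Near each $\mathbf x^{(i)}$ we therefore have $\pi_j=1$, and all other $\pi_l$ vanish.

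*Step 3: one lock in every pair is open.* Fix a pair $q$ and a client $i\in q$. Now write $t_k,v_k$ for the entries of $\mathbf y_{q,j},\mathbf v_{q,j}$. If $|t_k|\ge6$, the corresponding entry of $\nabla\bar\varphi$ has magnitude at least $1/3$. By (7), at least half of the entries have $|t_k|<6$.

The function $\varphi_i$ does not depend on this block. Hence (4) gives
$$
s_iv_k(t_k^{(i)}-t_k)=\tau_i\Big[aM\phi_M'(t_k^{(i)})-s_i\frac bw\,\Gamma'(p_{q,j}^{(i)}/w)\arctan(p_j^{(i)})\,\phi_1'(t_k^{(i)})\Big].
$$
The second term in the bracket has magnitude at most half of the first. By (7), the left side lies in $[0,1]$ for every $k$. When $|t_k|<6$, both $t_k$ and $t_k^{(i)}$ lie in $[-7,7]$, and the left side is at least $a/48$. Monotonicity of $\phi_1$ now gives
$$
s_i\big(p_{q,j}^{(i)}-p_{q,j}\big)\ge a/96 .
$$
The two members of the pair have opposite signs, so one of them has $|p_{q,j}^{(i)}|\ge a/96\ge2w$. Thus $\Gamma(p_{q,j}^{(i)}/w)=1$ for at least $\lfloor m/2\rfloor\ge m/3$ clients.

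*Step 4: the open locks produce a gradient.* Finally, write $t_k,v_k$ for the entries of $\mathbf y_j,\mathbf v_j$. Entry $k$ of this block of $\nabla f_i(\mathbf x^{(i)})$, multiplied by $v_k$, equals
$$
v_kH_M'(t_k^{(i)})-c_i\phi_M'(t_k^{(i)}),\qquad
c_i=\Lambda'(p_j^{(i)})+\frac{b\,\Gamma(p_{q,j}^{(i)}/w)}{1+(p_j^{(i)})^2}\in[0,2].
$$
The fraction is absent for an unpaired client. These entries have magnitude at most $3$, so $|t_k^{(i)}-t_k|\le3\tau_i\le1$. The clients found in Step 3 have $c_i\ge b/8$.

Let $\mu$ be the fraction of entries with $v_kt_k\le4M$. From $2>p_j\ge4M(1-\mu)-8M\mu$ we obtain $\mu\ge1/4$. On these entries, (6) applies to every client, and the average over clients is at most $-b/24$. Hence $\mathcal S(\mathbf x)\ge b/48$. ∎

**Lemma 7 (Slow progress).** *Let $n_0=1+\lfloor w/(64\beta)\rfloor$. If $KT\le Nn_0$ and $D$ is large enough, the output of any algorithm satisfies $|p_N|<1$ with probability at least $1/2$.*

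*Proof.* Divide the steps into at most $N$ epochs of length at most $n_0$. Call a query in epoch $j$ *tame* if $|p_l|<1$ for all $l\ge j$ and, when the querying client belongs to a pair $q$, also $|p_{q,j}|<w$.

Define an ideal oracle for epoch $j$ by replacing $p_l$, for $l\ge j$, and $p_{q,j}$ with the constant $0$ in the masked loss. Near a tame query, this replacement does not change the loss, for the following reasons.

- The terms $\Lambda(p_l)$ with $l\ge j$ vanish, as does the lock term of link $j$.
- The weights $\pi_l$ with $l>j$ vanish.
- The weights $\pi_l$ with $l\le j$ do not depend on $p_j,\dots,p_N$.

An ideal answer depends only on the query, the mask, the sign vectors of links before $j$, and the entries of $\mathbf v_{q,j}$ selected by the mask.

Run the algorithm with the ideal oracle. A query in epoch $j$ is then independent of $\mathbf v_j,\dots,\mathbf v_N$. By Hoeffding's inequality, each event $|p_l|\ge1$ with $l\ge j$ has probability at most $2e^{-D/(128M^2)}$. The same bound applies to $p_N$ at the output.

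Before a given step of epoch $j$, pair $q$ has drawn at most $2(n_0-1)$ masks in that epoch. Each coordinate has been selected independently, with probability at most $w/32$. Except with probability $e^{-Dw^2/512}$, the selected fraction is at most $w/16$. The selected coordinates then contribute at most $w/2$ to $|p_{q,j}|$.

Condition on the algorithm's randomness, all masks, the signs of earlier links, and all entries selected so far in this epoch by any pair. The query is then fixed, and the remaining entries of $\mathbf v_{q,j}$ are independent uniform signs. Their contribution has magnitude less than $w/2$, except with probability $2e^{-Dw^2/512}$.

The number of these events does not depend on $D$. For large $D$, with probability at least $1/2$ all ideal queries are tame and the output has $|p_N|<1$. On this event the real and ideal runs coincide, by induction on the steps. ∎

#### Rescaling

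We have $Nn_0\ge\frac{\Delta}{36M}\cdot\frac{w\sigma^2}{64M^2}$. Lemmas 6 and 7, after fixing a suitable choice of signs, show that in the normalized setting
$$
KT\le c_0\theta^3\Delta\sigma^2\quad\Longrightarrow\quad\mathbb E\,\mathcal S(\hat{\mathbf x})^2\ge\tfrac12(b/48)^2,\qquad c_0=\frac w{2304}. \tag{8}
$$

For general parameters, we may assume $\sigma>0$. Choose $\gamma>0$ by
$$
\gamma^4=\min\Big\{\rho^4,\ \frac{12^3c_0\theta^3\Delta\sigma^2}{L^3KT}\Big\}.
$$
Build the normalized instance with radius $\rho/\gamma\ge1$, gap $12\Delta/(L\gamma^2)$ and noise level $12\sigma/(L\gamma)$. The condition $\Delta\ge3\rho G$ is invariant under this change, and the hypothesis of (8) holds.

The losses $\frac{L\gamma^2}{12}f_i(\mathbf x/\gamma)$ then have the required parameters $L,\rho,G,\Delta,\sigma$, and
$$
\mathbb E\,\mathcal S(\hat{\mathbf x})^2\ge c'L^2\gamma^2\ge c\min\Big\{L^2\rho^2,\sqrt{\frac{\theta^3L\Delta\sigma^2}{KT}}\Big\}.
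$$
Taking the harder of this instance and the one in (5) proves Theorem 2. ∎

### A.4 Proof of Theorem 3

We hide a direction in a spherical cap, in the manner of Nemirovski and Yudin (1983). By scaling, assume $L=\rho=1$, so $G<1$. Let $\mu=(1+G)/2$. For a unit vector $\mathbf v\in\mathbb R^D$, put $s(\mathbf y)=\langle\mathbf v,\mathbf y\rangle-\frac12\|\mathbf y\|$. In (3), take
$$
\tilde f_i(\mathbf y)=\varphi(\mathbf y)=\frac\mu2\|\mathbf y\|^2+\frac{1-\mu}2s(\mathbf y)_+^2 .
$$
The function $\frac12s_+^2$ is $C^1$. Where $s>0$, its Hessian is
$$
\nabla s\nabla s^\top-\frac{s}{2\|\mathbf y\|}\Big(\mathbf I-\frac{\mathbf y\mathbf y^\top}{\|\mathbf y\|^2}\Big),
$$
with eigenvalues in $[-\frac14,\frac34]$. Thus $\varphi$ is $1$-smooth and $\frac38$-strongly convex.

The sharpness-aware loss is
$$
f^\rho(\mathbf y,\boldsymbol\omega)=\Phi(\mathbf y):=\max_{\|\mathbf u\|\le1}\Big\{\varphi(\mathbf y+\mathbf u)+G\sqrt{1-\|\mathbf u\|^2}\Big\},
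$$
and $f^\rho(0)-f^*\le2$. The function $\Phi$ is $\frac38$-strongly convex and invariant under orthogonal maps that fix $\mathbf v$. Its minimizer is therefore $t\mathbf v$ for some $t$. The restriction of $\Phi$ to this line does not depend on $\mathbf v$ or on $D\ge2$, so $t$ depends only on $\theta$.

We claim that $t\ne0$. At $\mathbf y=0$, the choice $\mathbf u=0$ is not a maximizer, because $\mu>G$. Among vectors of a given positive length, the direction $\mathbf v$ is uniquely best. Every subgradient of $\Phi$ at $0$ is thus a positive multiple of $\mathbf v$, which proves the claim.

Now draw $\mathbf v$ uniformly from the sphere. For fixed $\mathbf y$, the standard cap bound gives $\Pr[s(\mathbf y)>0]\le e^{-D/8}$. Compare the real run with the run on the loss $\frac\mu2\|\mathbf y\|^2$, which is independent of $\mathbf v$. With probability at least $1-(J+2)e^{-D/8}$, the two runs coincide and $|\langle\mathbf v,\hat{\mathbf y}\rangle|\le\|\hat{\mathbf y}\|/2$. On this event, strong convexity gives
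$$
\mathcal S(\hat{\mathbf x})\ge\frac38\|\hat{\mathbf y}-t\mathbf v\|\ge\frac{3\sqrt3}{16}|t| .
$$
Some fixed $\mathbf v$ attains at least this probability. ∎

### A.5 Proof of Proposition 1

Take $d=1$, $m=2$ and $\mathbf W=\mathbf P$. Define $q$ by $q(0)=0$ and $q'(x)=\max\{-2,\min\{x,2\}\}$. Let
$$
f_1(x)=5x+q(x),\qquad f_2(x)=-5x .
$$
The sample loss of client 1 is $f_1(x)+\xi x$, where $\xi$ equals $0,8,-8$ with probabilities $\frac12,\frac14,\frac14$. Client 2 has no noise. Both losses are $1$-smooth with $3\le|f_i'|\le7$, and $f=q/2\ge0$. All the stated assumptions hold.

With $K=1$ and $\eta_l=\lambda$, the dual variable cancels from the vector that DFedADMM-SAM transmits. Both clients hold the same iterate $x^t=\mathbf w^t$, and $x^{t+1}=x^t-\lambda\bar g^t$, where $\bar g^t$ is the average SAM gradient.

Client 1 perturbs by $+1$ with probability $3/4$ and by $-1$ otherwise. Therefore $|\bar g^t|\le5$ and
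$$
\mathbb E[\bar g^t\mid x^t]=U'(x^t),\qquad U(x)=\tfrac18\big(3q(x+1)+q(x-1)\big)\ge0 .
$$
Since $U$ is $1$-smooth, the descent inequality gives
$$
\frac1T\sum_{t<T}\mathbb E\,U'(x^t)^2\le\frac{U(x^0)}{\lambda T}+\frac{25\lambda}2\longrightarrow0 .
$$
The function $U'$ is nondecreasing and equals $\frac12(x+\frac12)$ on $[-1,1]$. A uniformly chosen iterate thus converges in probability to $-\frac12$. The functions $f'(x)^2=q'(x)^2/4$ and $\mathcal S(x)^2=q'(x+1)^2/4$ are bounded and continuous, and both equal $1/16$ at $-\frac12$. ∎
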